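# The Resummed Bayesian Jackknife

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinitesimal jackknife (IJ) estimates the frequentist variance of a posterior mean without refitting the model. It is consistent in fixed dimension, but can fail when the number of latent variables is proportional to the sample size $n$. This paper gives consistent estimators for that regime which use only the posterior of the observed data. They sum the effects of deleting data to all orders. For nested random effects, the sum terminates within each group. For log-concave regression with a dense sub-Gaussian design, it reduces to one linear system. In both cases the error is $O_P(n^{-1/2+\eta})$ for every $\eta>0$, under arbitrary misspecification and without a Bernstein–von Mises theorem for the latent variables. The results cover global parameters, log Bayes factors and, in dense designs, every linear contrast of the coefficients.

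## 1 Introduction

A posterior mean depends on the data, so it has a sampling variance. Under misspecification this can be far from the posterior variance. Estimating it by the bootstrap takes a new Markov chain for each resampled dataset.

Giordano and Broderick [11] avoid this cost with the IJ. For a quantity of interest $h$ and negative log-likelihood terms $\ell_i$, it is
$$V_{\rm IJ}=\sum_{i=1}^n(\psi_i-\bar\psi)^2,\qquad \psi_i=\mathrm{Cov}_{\rm posterior}(h,\ell_i).$$
They prove that it is consistent when the dimension is fixed.

However, Markov chains are most needed in *global–local* models, where the number of latent variables grows with $n$. There, [11] argues that the IJ is inconsistent. Ordinary refitting is no remedy, since the bootstrap and the jackknife already fail for least squares in proportional dimension [8]. This leaves a basic question: can the sampling variance be recovered from one high-dimensional posterior?

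We answer it positively for two classes of models. We first estimate the sampling covariance of the log marginal likelihood at two parameter values. Variances of posterior means then follow by differentiation.

- **Nested designs.** In the motivating example of [11], each random effect is shared by $O(1)$ observations. An alternating sum of within-group deletions is consistent, and no convexity is needed.
- **Dense designs.** Here every observation interacts with every other one. We prove a closed formula for the covariance and estimate it from leave-one-out and leave-two-out posterior moments. The covariates may have dependent coordinates and an unknown law.

Both estimators attain the rate $n^{-1/2+\eta}$ and have no tuning parameter. We also prove asymptotic normality, and exhibit a logistic regression covered by our theory in which the IJ is inconsistent.

Sections 2 and 3 give background. Section 4 constructs the estimators, Section 5 applies them to posterior means, and Section 6 compares them with the IJ. The longer proofs are in the appendices.

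## 2 Related Works

**Frequentist accuracy of Bayesian estimates.** Efron [5] expresses this accuracy through posterior covariances. Huggins and Miller [14] bootstrap the posterior. The closest work is [11], whose consistency theorem requires fixed dimension. Luo and Ji [16] apply the IJ to further posterior functionals. We know of no earlier consistent estimator for the nonconjugate, misspecified models treated here.

**Variance estimation in high dimension.** Efron and Stein [6] identify the upward bias of the jackknife, and Houdré [13] expands the variance in iterated jackknives. Series (1) below is that expansion. El Karoui and Purdom [8] and Clarté *et al.* [4] quantify the failure of resampling in proportional dimension. For linear regression, Hartley *et al.* [12] and Cattaneo *et al.* [1] correct variance estimates by inverting the Hadamard square of the residual projection. Our linear system is a nonlinear counterpart. Malzahn and Opper [18] approximate bootstrap averages by the replica method. Louart [15] proves a central limit theorem for regularized M-estimators with general designs.

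**Deletion and fluctuation methods.** Deleting data by importance weighting goes back to Gelfand *et al.* [10]. Fu *et al.* [9] describe a deletion as a translation of the posterior, found by linearizing a strongly convex energy. Lemma A.1 uses a pathwise form of this linearization, together with leave-one-out arguments in the manner of [7, 17]. Our Gaussian approximations use the second-order Poincaré method [2, 19]. Chen *et al.* [3] compute free energy variances of spin glasses by interpolating between correlated disorders.

## 3 Preliminaries

**Global–local models.** The sample $S=(z_1,\dots,z_n)$ is i.i.d. from a law that may depend on $n$ and need not belong to the model. The global parameter $\gamma$ lies in a fixed compact box $\Gamma\subset\mathbb R^d$. The local parameter $\theta\in\mathbb R^p$ has prior $\pi$. Put
$$F_S(\gamma)=\log\int e^{-\sum_i\ell_i(\gamma,\theta)}\,\pi(d\theta),\qquad \Psi(\gamma,\gamma')=\mathrm{Cov}\big(F_S(\gamma),F_S(\gamma')\big).$$
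We write $\langle\cdot\rangle_S$ and $\mathrm{Cov}_S$ for posterior moments of $\theta$ given $\gamma$. A prime marks a quantity evaluated at $\gamma'$ and, when a second sample $S'$ is present, on $S'$.

**Deletion.** A *fresh* datum $z$ is an independent draw, and $\mathbb E_z$ averages over it. Put $\Delta_zZ_S=Z_{S+z}-Z_S$. For $A\subseteq[n]$, put
$$\Delta_AF=\sum_{B\subseteq A}(-1)^{|B|}F_{S\setminus B},\qquad f_i=\Delta_{\{i\}}F .$$
These are functionals of the full posterior, because $F_{S\setminus B}-F_S=\log\langle e^{\sum_{i\in B}\ell_i}\rangle_S$.

**Order notation.** The symbol $|\cdot|$ is the Euclidean or operator norm. Write $Z\prec_0a$ if, for all $q\ge1$ and $\eta>0$, we have $(\mathbb E|Z|^q)^{1/q}\le n^\eta a$ for large $n$. Such bounds are uniform in parameters, indices, times, and sample sizes up to $2n$.

Write $Z\prec a$, or $Z=O_\prec(a)$, if this holds for $Z$ **and each of its partial derivatives in $(\gamma,\gamma')$**. The bounds pass through products, conditional expectations, and maxima of polynomially many terms. By Sobolev embedding, they also control suprema over $\Gamma^2$.

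Burkholder's inequality for the Doob martingale gives the following principle.

> **(BD)** If deleting any one of $O(n)$ independent inputs changes $Z$ by $O_\prec(a)$, then $Z-\mathbb EZ\prec a\sqrt n$.

## 4 Resummed Jackknife

This section expands $\Psi$ in deletion effects and then sums the expansion for each type of design.

### 4.1 Deletion Series

Call $(S,S')$ a *$\rho$-pair* if $S'$ independently keeps each datum of $S$ with probability $\rho$ and redraws it otherwise.

**Lemma 4.1.** For square-integrable symmetric statistics $Z,Z'$ and a $\rho$-pair of size $n$, the function $\Phi(\rho)=\mathrm{Cov}(Z_S,Z'_{S'})$ is a polynomial with $\Phi(0)=0$, and
$$\partial_\rho^k\Phi=\frac{n!}{(n-k)!}\,\mathbb E\big[(\Pi\Delta_{z_1}\cdots\Delta_{z_k}Z_S)(\Pi\Delta_{z_1}\cdots\Delta_{z_k}Z'_{S'})\big].$$
On the right, the pair has size $n-k$, the $z_i$ are fresh, and $\Pi=\prod_{i\le k}(I-\mathbb E_{z_i})$.

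*Proof.* Give each datum its own probability $\rho_i$. The covariance is affine in $\rho_i$, and its slope is the expected conditional covariance over a shared $z_i$. Thus each derivative inserts $I-\mathbb E_{z_i}$ into both factors. This operator annihilates terms that do not involve $z_i$, so each statistic may be replaced by its difference. ∎

Taylor's formula at $\rho=1$, evaluated at $\rho=0$, gives
$$\Psi=\sum_{k=1}^n(-1)^{k-1}\binom nk\,\mathbb E\big[\Pi\Delta_{[k]}F\cdot\Pi\Delta_{[k]}F'\big].\tag{1}$$
The ordinary jackknife estimates the first term only.

### 4.2 Nested Designs

Each datum carries a group label $j\in[p]$, and its likelihood involves only $\gamma$ and $\theta_j$. The $\theta_j$ are independent under the prior. Hence $F_S=\sum_j\varphi_j$, where $\varphi_j$ is the log marginal likelihood of the data in group $j$. Below, constants denoted by $K$ do not depend on $n$.

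**Assumption 4.1.** Each group has probability at most $K/n$, and $\varphi_j$ is smooth in $\gamma$. When computed from $k\ge1$ independent data of group $j$, it satisfies $\mathbb E|\partial_\gamma^\alpha\varphi_j|^q\le K_{\alpha,q}^k$ for all $\alpha,q$.

For example, this holds for logistic random-intercept models with bounded covariates and any fixed intercept prior with a finite mean. Define
$$\widehat\Psi=\sum_i(f_i-\bar f)(f'_i-\bar f')+\sum_{\substack{A\text{ within one group}\\|A|\ge2}}(-1)^{|A|-1}\Delta_AF\,\Delta_AF'.\tag{2}$$

### 4.3 Dense Designs

Now each datum contains a covariate $x\in\mathbb R^p$, the prior is $N(0,I_p)$, and $\ell_i=\ell(z_i,\gamma,x_i\cdot\theta)$. Write $\ell^{(k)}$ for the $k$-th derivative of $\ell(z,\gamma,r)$ in $r$.

**Assumption 4.2.** We have $p\le Kn$, and $\mathbb E\exp(n(v\cdot x)^2/K^2)\le2$ for every unit vector $v$.

This scaling keeps the linear predictors of order one. It requires no centering, isotropy or independence of coordinates.

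**Assumption 4.3.** The loss is smooth in $(\gamma,r)$ and convex in $r$, with $|\ell^{(k)}|\le K_k$ for $k\ge1$. For all $\alpha$ and $k\ge0$,
$$|\partial^\alpha_\gamma\ell^{(k)}|\le \beta_{\alpha,k}(z)(1+|r|)^{K_{\alpha,k}},$$
where each moment of $\beta_{\alpha,k}$ is bounded in $n$.

Examples are logistic and pseudo-Huber mixed models, with $\gamma$ containing the fixed effects and the scale of the random effects.

In a dense design every subset contributes to (1). Nevertheless, we need only $f_i$ and
$$g_i=-\langle\ell_i^{(1)}\rangle_S,\qquad \tau_i=\langle\ell_i^{(2)}\rangle_S-\mathrm{Var}_S(\ell_i^{(1)}),\qquad c_{ij}=\mathrm{Cov}_{S\setminus\{i,j\}}(x_i\cdot\theta,\,x_j\cdot\theta),$$
with $c_{ii}=0$. Put $b_i=g_ig_i'$, $T=\mathrm{diag}(\tau_i\tau_i')$ and $W_{ij}=c_{ij}c'_{ij}$. Define
$$\widehat\Psi=\sum_i(f_i-\bar f)(f'_i-\bar f')-\tfrac12\,b^\top(I+WT)^{-1}Wb.\tag{3}$$

### 4.4 Theoretical Guarantee

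The first theorem evaluates series (1) for dense designs.

**Theorem 4.1.** Under Assumptions 4.2 and 4.3, let $G=(I+n\mathbb E[\tau_1x_1x_1^\top])^{-1}$ and $B=n\mathbb E[g_1g_1'x_1x_1^\top]$. Then
$$\Psi=n\,\mathrm{Cov}(f_1,f_1')-\tfrac12\mathrm{tr}(BGBG')+O_\prec(\sqrt n).$$

The trace is quadratic in unknown matrices of dimension $p$. The linear system in (3) removes the bias that comes from substituting their empirical versions.

**Theorem 4.2.** Use (2) under Assumption 4.1, or (3) under Assumptions 4.2 and 4.3. With probability tending to one, $\widehat\Psi$ is defined on all of $\Gamma^2$. For every multi-index $\alpha$ and every $\eta>0$,
$$\sup_{\Gamma^2}\ \frac1n\big|\partial^\alpha(\widehat\Psi-\Psi)\big|=O_P(n^{-1/2+\eta}).$$

Appendix A proves both theorems.

**Remark 4.1.** The case $\alpha=0$ estimates the sampling variance of the log Bayes factor $F(\gamma)-F(\gamma')$, which equals $\Psi(\gamma,\gamma)-2\Psi(\gamma,\gamma')+\Psi(\gamma',\gamma')$.

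## 5 Standard Errors for Posterior Means

We now differentiate $\widehat\Psi$. To obtain intervals we also need the following lemma, proved in Appendix B.

**Lemma 5.1.** In either setting, let $\gamma$ and a bounded vector $v$ be nonrandom. If $\liminf n^{-1}\mathrm{Var}(v\cdot\nabla F(\gamma))>0$, then the standardized score $v\cdot\nabla F(\gamma)$ converges in law to $N(0,1)$.

### 5.1 Regression Coefficients

Consider a dense model with loss $\ell(z,r)$ and no global parameter, and let $m=\langle\theta\rangle_S$. For a unit vector $a$, form $\widehat\Psi$ from the auxiliary loss $\ell(z,r+\gamma\sqrt n\,a\cdot x)$, with $\gamma\in[-1,1]$. Set
$$\widehat V_a=n^{-1}\partial_\gamma\partial_{\gamma'}\widehat\Psi(0,0).$$

**Theorem 5.1.** Under Assumptions 4.2 and 4.3, for every sequence of unit vectors $a$ and every $\eta>0$,
$$\widehat V_a=\mathrm{Var}(a\cdot m)+O_P(n^{-1/2+\eta}).$$
If this variance is bounded away from zero, then $a\cdot(m-\mathbb Em)/\widehat V_a^{1/2}$ converges in law to $N(0,1)$.

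*Proof.* The auxiliary loss satisfies Assumption 4.3. Translating $\theta$ gives
$$F(\gamma)-F(0)=\log\langle e^{\gamma\sqrt n\,a\cdot\theta}\rangle_S-n\gamma^2/2 .$$
Thus $\partial_\gamma F(0)=\sqrt n\,a\cdot m$. Apply Theorem 4.2 and Lemma 5.1. ∎

### 5.2 Global Parameters

Give $\gamma$ a fixed prior whose log-density is Lipschitz on $\Gamma$. Let $\hat\gamma$ and $\Omega$ be its posterior mean and covariance. We need the usual identifiability condition.

**Assumption 5.1.** Some $\gamma_0$ at distance at least $1/K$ from $\partial\Gamma$ satisfies $\mathbb EF(\gamma_0)-\mathbb EF(\gamma)\ge n|\gamma-\gamma_0|^2/K$ on $\Gamma$.

**Theorem 5.2.** In either setting of Theorem 4.2, suppose Assumption 5.1 holds. Then, for every $\eta>0$,
$$\widehat V:=n\,\Omega\,\big[\nabla_\gamma\nabla_{\gamma'}^\top\widehat\Psi(\hat\gamma,\hat\gamma)\big]\,\Omega=\mathrm{Cov}(\sqrt n\,\hat\gamma)+O_P(n^{-1/2+\eta}).$$
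If $\mathrm{Var}(\sqrt n\,a\cdot\hat\gamma)$ is bounded away from zero for a unit vector $a$, then $\sqrt n\,a\cdot(\hat\gamma-\gamma_0)/(a^\top\widehat Va)^{1/2}$ converges in law to $N(0,1)$.

The proof is in Appendix B.

### 5.3 Implementation

No posterior for a modified dataset has to be sampled. Theorem 5.1 uses the original posterior. Theorem 5.2 uses the joint posterior and its conditional at $\gamma=\hat\gamma$. Deleted-data moments come from the weights $e^{\sum_{i\in B}\ell_i}$, and derivatives come from
$$\partial_\gamma\langle h\rangle_S=\langle\partial_\gamma h\rangle_S-\mathrm{Cov}_S\Big(h,\sum_i\partial_\gamma\ell_i\Big).$$

For scalar $\gamma$, let a dot denote $\partial_\gamma$. At $\gamma'=\gamma$, compute
$$\hat q=(I+WT)^{-1}Wb,\quad u=b-T\hat q,\quad e_i=g_i\dot g_i-\tau_i\dot\tau_i\hat q_i,\quad h_i=\sum_jc_{ij}\dot c_{ij}u_j .$$
Differentiating (3) gives
$$\begin{aligned}\partial_\gamma\partial_{\gamma'}\widehat\Psi={}&\sum_i(\dot f_i-\dot{\bar f})^2-\sum_i\dot g_i^2\hat q_i+\tfrac12\sum_i\dot\tau_i^2\hat q_i^2-\tfrac12\sum_{i,j}\dot c_{ij}^2u_iu_j\\&-e\cdot h-(e-Th)\cdot(I+WT)^{-1}(h+We).\end{aligned}$$
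The first term is the ordinary jackknife. The correction takes two linear solves with the same matrix.

## 6 Comparison with the Infinitesimal Jackknife

The IJ can fail under our assumptions, so a correction is needed.

**Theorem 6.1.** Let $p=n$ and $x\sim N(0,\sigma^2I/n)$. Let $y$ be an independent uniform sign, and let $\ell=\log(1+e^{-yr})$. For $h=a\cdot\theta$ with $|a|=1$, as $\sigma\to0$,
$$\limsup_{n\to\infty}\frac{\mathbb EV_{\rm IJ}}{\mathrm{Var}(a\cdot m)}\le1-\frac{\sigma^2}2+O(\sigma^3).$$
For every sufficiently small fixed $\sigma>0$, the IJ is therefore inconsistent, whereas $\widehat V_a/\mathrm{Var}(a\cdot m)\to1$ in probability.

The proof is in Appendix B.

## 7 Conclusion

One posterior determines the sampling variance of its means to accuracy $n^{-1/2+\eta}$, even when the latent dimension is proportional to $n$. The theorems concern exact posterior moments, so a sampler adds its own Monte Carlo error. As in [11], they quantify sampling variability and do not remove the bias of the posterior mean. Sparse crossed designs, and dense models with unbounded scores or non-Gaussian priors, remain open.

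## A Proofs in Section 4

For a fresh datum $z$, write $f=\Delta_zF_S$.

### A.1 Nested Designs

*Proof of Theorem 4.2 under Assumption 4.1.* Group sizes are binomial with bounded means, so each of their exponential moments is bounded. A deletion affects only one group. It therefore changes $\sum f_i$, $\sum f_if_i'$ and the second sum in (2) by $O_\prec(1)$. By (BD), these sums are within $O_\prec(\sqrt n)$ of their means. In particular, the first sum in (2) is $n\mathrm{Cov}(f_1,f_1')+O_\prec(\sqrt n)$.

A fresh datum falls in a given group with probability at most $K/n$. Hence a deletion changes $\mathbb E_zf$ and $\mathbb E_z[ff']$ by $O_\prec(1/n)$, for any overlap of $S$ and $S'$. By (BD),
$$\mathbb E_zf-\mathbb Ef\prec n^{-1/2},\qquad \mathbb E_z[ff']-\mathbb E[ff']\prec n^{-1/2}.\tag{4}$$
So the first term of (1) is $n\mathrm{Cov}(f_1,f_1')+O_\prec(1)$.

For $k\ge2$, let $Y$ be $\Delta_{[k]}F$ or a fixed derivative of it. It vanishes unless the $k$ data share a group, so $\mathbb EY^2\le K_*^kn^{1-k}$ for a constant $K_*$. By Cauchy–Schwarz, $\mathbb E(\mathbb E_{z_i}Y)^2\le(K/n)\mathbb EY^2$ for $i\le k$. Since $\Pi$ is a product of commuting orthogonal projections,
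$$\mathbb E(Y-\Pi Y)^2\le kKK_*^kn^{-k}.$$
Removing $\Pi$ from all terms $k\ge2$ of (1) thus costs at most $\sum_kkKK_*^k/k!=O(1)$. What remains is the mean of the second sum in (2). ∎

### A.2 A Coupling of the Posteriors

The rest of this appendix uses Assumptions 4.2 and 4.3. Let $X$ have rows $x_i^\top$. A net argument gives $\mathbb P(|X|>K_*(1+t))\le2e^{-nt^2}$, and the same bound holds for $|x|$.

Let $x$ be fresh and independent of $v$ and $M$. We repeatedly use
$$v\prec a\ \Rightarrow\ v\cdot x\prec a/\sqrt n,\qquad M\prec a\text{ in nuclear norm}\ \Rightarrow\ x^\top Mx\prec a/n.\tag{5}$$
The second implication follows from the singular value decomposition. For $w(z)\prec1$, Cauchy–Schwarz also gives
$$\mathbb E_z[wx]\prec n^{-1/2},\qquad \mathbf B[w]:=n\mathbb E_z[w\,xx^\top]\prec1.\tag{6}$$

Drive all posteriors by one two-sided Brownian motion $\xi$:
$$d\Theta_t=-\big(\Theta_t+X^\top\ell^{(1)}(X\Theta_t)\big)dt+\sqrt2\,d\xi_t.\tag{7}$$
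By convexity, an added force $w_t$ moves the solution by at most $\int_{-\infty}^te^{-(t-s)}|w_s|\,ds$. The linearized equation is
$$\partial_ty=-(I+X^\top\Lambda_tX)y+w_t,\qquad \Lambda_t=\mathrm{diag}\,\ell^{(2)}(X\Theta_t).\tag{8}$$
Its propagator satisfies $|J(t,s)|\le e^{-(t-s)}$.

We take the stationary solution, obtained by sending the starting time to $-\infty$. Its derivatives in $\gamma$ and $\xi$ converge in the same limit, since they solve (8) with forces built from lower derivatives. Given the data, $\Theta_t$ has the posterior law.

**Lemma A.1.** We have $\Theta_t\prec\sqrt n$, and $x_k\cdot\Theta_t\prec1$ for every datum $k$ of $S$.

*Proof.* Comparison with the Ornstein–Uhlenbeck process gives $\Theta_t\prec_0\sqrt n$. Let a superscript $-$ indicate that datum $k$ is deleted, and put $e=\Theta-\Theta^-$.

*Order zero.* The process $\Theta$ solves the equation of $\Theta^-$ with the added force $s_tx_k$, where $|s_t|\le K_1$. Define the linear response
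$$e^\circ_t=\int_{-\infty}^tJ^-(t,u)x_ks_u\,du.$$
Then $e^\circ\prec_01$. Since $J^-$ is independent of $x_k$, (5) gives $x_l\cdot e^\circ_t\prec_0n^{-1/2}$ for $l\ne k$. Hence $\Theta^-+e^\circ$ solves the forced equation up to a residual of norm at most
$$K_3|X|\Big(\sum_{l\neq k}(x_l\cdot e_t^\circ)^4\Big)^{1/2}\prec_0n^{-1/2}.$$
By contraction, $e-e^\circ\prec_0n^{-1/2}$. Thus $e\prec_01$, and $x_l\cdot e\prec_0n^{-1/2}$ for $l\ne k$. Finally, $x_k\cdot\Theta=x_k\cdot\Theta^-+x_k\cdot e\prec_01$.

*Higher orders.* Suppose the claims, and $\partial^\beta e\prec_01$, hold for $|\beta|<|\alpha|$. The derivative $\partial^\alpha\Theta$ solves (8) with force $-X^\top P$. Here $P_l$ is a polynomial in lower derivatives of $x_l\cdot\Theta$, with derivatives of $\ell_l$ as coefficients. So $P_l\prec_01$, which gives $\partial^\alpha\Theta\prec_0\sqrt n$.

The difference $\partial^\alpha e$ solves (8) with force
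$$-\sum_{l\ne k}x_l\big[(\Lambda_l-\Lambda_l^-)\,x_l\cdot\partial^\alpha\Theta^-+P_l-P_l^-\big]-x_k\big[\Lambda_k\,x_k\cdot\partial^\alpha\Theta^-+P_k\big].$$
We have $\max_{l\ne k}|\Lambda_l-\Lambda_l^-|\prec_0n^{-1/2}$. The mean value theorem and the induction hypothesis give $|(P_l-P_l^-)_{l\ne k}|\prec_01$. The last bracket is $\prec_01$ by (5). So $\partial^\alpha e\prec_01$, and $x_k\cdot\partial^\alpha\Theta\prec_01$ follows as before. ∎

Now $\Lambda_t\prec1$, so Duhamel's formula gives $J(t,s)\prec e^{-(t-s)/2}$. Let $D$ be the Malliavin derivative, with directions $h,\tilde h\in L^2(\mathbb R;\mathbb R^p)$. Then $D_h\Theta_t=\sqrt2\int_{-\infty}^tJ(t,s)h_s\,ds$, so $D\Theta_t\prec1$ as an operator. Writing $\Theta=\Theta_0$ from now on,
$$w\cdot D_hD_{\tilde h}\Theta=-\int_{-\infty}^0\sum_l\ell_l^{(3)}(x_l\cdot\Theta_s)\,(XJ(0,s)^\top w)_l\,(XD_h\Theta_s)_l\,(XD_{\tilde h}\Theta_s)_l\,ds .$$
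This trilinear form has the following property.

> **(T)** Set any one of its arguments to $Mx$, where $M\prec1$ and $x$ is independent of $(S,\xi,M)$. The resulting bilinear form is $O_\prec(n^{-1/2})$ in operator norm.

Indeed, (5) bounds every entry of the corresponding factor by $O_\prec(n^{-1/2})$, and Cauchy–Schwarz handles the other two factors.

A *probe* of a fresh $x$ is a variable $Mx\cdot\theta$, where $M\prec1$ is independent of the noise and of the fresh data. A function $\phi$ of finitely many probes is *admissible* if it and its first two derivatives are $O_\prec(1)$ at $\theta=\Theta$. It may depend on all the data and on the parameters.

**Lemma A.2.** Let $\phi$ and $\psi$ be admissible.

(a) For probes $R_a$ of one or several fresh covariates,
$$\mathrm{Cov}_S(\phi(R),\theta)=\sum_a\langle\partial_a\phi\rangle_S\,\mathrm{Cov}_S(R_a,\theta)+O_\prec(n^{-1/2}).$$

(b) For probes $R_a$ of $x$ and probes $\tilde R_b$ of an independent $\tilde x$,
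$$\mathrm{Cov}_S(\phi(R),\psi(\tilde R))=\sum_{a,b}\langle\partial_a\phi\rangle_S\langle\partial_b\psi\rangle_S\,\mathrm{Cov}_S(R_a,\tilde R_b)+O_\prec(n^{-1}).$$

*Proof.* Expectations here are over the noise. The Gaussian covariance identity [19] states that, for functionals with square-integrable derivatives,
$$\mathrm{Cov}(Y,Z)=\int_0^1\mathbb E\big[DY(\xi)\cdot DZ(\xi^u)\big]du,\qquad \xi^u=u\xi+\sqrt{1-u^2}\,\hat\xi,$$
where $\hat\xi$ is an independent copy. For fixed $u$, it applies again to functionals of $(\xi,\hat\xi)$.

(a) The covariance equals $\sum_a\int\mathbb E[\partial_a\phi\,\chi_a]du$, where $\chi_a=D\Theta(\xi^u)DR_a(\xi)$. Also $\int\mathbb E\chi_a\,du=\mathrm{Cov}_S(R_a,\theta)$. Both terms of $D\chi_a$ contain $D^2\Theta$ with one argument of the form $Mx$. So $D\chi_a\prec n^{-1/2}$ by (T). A second use of the identity gives $\mathrm{Cov}(\partial_a\phi,\chi_a)\prec n^{-1/2}$.

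(b) The covariance equals $\sum_{a,b}\int\mathbb E[Y\chi]\,du$, where
$$Y=\partial_a\phi(R(\xi))\,\partial_b\psi(\tilde R(\xi^u)),\qquad \chi=DR_a(\xi)\cdot D\tilde R_b(\xi^u).$$
By (5), $\chi\prec n^{-1/2}$. The same bound and the identity give $\mathbb EY=\langle\partial_a\phi\rangle_S\langle\partial_b\psi\rangle_S+O_\prec(n^{-1/2})$. It remains to show $\mathrm{Cov}(Y,\chi)\prec1/n$.

Apply the identity once more. Each resulting term is an $O_\prec(1)$ factor times $D^2\Theta$ evaluated at three arguments of the form $Mx$ or $M\tilde x$, with both covariates present. One of them, say $\tilde x$, occurs exactly once. By (T), this evaluation equals $v\cdot\tilde x$, with $v\prec n^{-1/2}$ independent of $\tilde x$. Now use (5). ∎

### A.3 The Effect of One Datum

Let $m$ and $C$ be the posterior mean and covariance under $S$. The covariance identity gives $C\prec1$. For fresh $z$, put
$$L(r)=\frac{e^{-\ell(z,\gamma,r)}}{\langle e^{-\ell}\rangle_S},\qquad a_k=\langle L^{(k)}(x\cdot\theta)\rangle_S,\qquad g=a_1,\qquad \tau=a_1^2-a_2.$$
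For the sample $S\setminus i$ and $z=z_i$, these are $g_i$ and $\tau_i$.

The posterior is $1$-strongly log-concave and $\ell$ is $K_1|x|$-Lipschitz in $\theta$. Hence $\langle e^{t(\ell-\langle\ell\rangle_S)}\rangle_S\le e^{t^2K_1^2|x|^2/2}$ for all real $t$, so $L^{\pm1}(x\cdot\Theta)\prec_01$. Since $x\cdot\Theta\prec1$, differentiation shows that $L^{(k)}(x\cdot\Theta)$, $f$, $g$ and $\tau$ are all $O_\prec(1)$.

**Lemma A.3.** Let $z,\tilde z$ be fresh and put $c=x^\top C\tilde x$. A tilde marks quantities of $\tilde z$. Let $M,M_1,M_2\prec1$ be independent of both data.

1. $\Delta_zm=gCx+O_\prec(n^{-1/2})$ and $\mathrm{Cov}_{S+z}(\ell^{(1)},\theta)=\tau Cx+O_\prec(n^{-1/2})$.
2. $(\Delta_zC)Mx=-\tau(x^\top CMx)Cx+O_\prec(n^{-1/2})$. Moreover, $(\Delta_zC)M\tilde x\prec n^{-1/2}$ and $(M_1\tilde x)^\top(\Delta_zC)M_2\tilde x\prec n^{-1}$.
3. For $u\in\{f,g,\tau\}$, we have $\Delta_{\tilde z}u=\alpha_u\tilde gc+O_\prec(n^{-1})$, where $\alpha_u\prec1$ does not depend on $\tilde z$. In particular, $\alpha_f=g$ and $\alpha_g=-\tau$.
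4. $\mathrm{Cov}_{S+z+\tilde z}(\ell^{(1)},\tilde\ell^{(1)})=\tau\tilde\tau c+O_\prec(n^{-1})$.

*Proof.* The left sides in part 1 are $\mathrm{Cov}_S(L,\theta)$ and $\mathrm{Cov}_S(gL-L^{(1)},\theta)$. Apply Lemma A.2(a).

For part 2, let $v=Mx$ or $M\tilde x$, and put $s_v=v\cdot(\theta-m)$. Two uses of Lemma A.2(a) give
$$\mathrm{Cov}_S(Ls_v,\theta)=Cv+a_2(x^\top Cv)Cx+O_\prec(n^{-1/2}).$$
Subtracting $(v\cdot\Delta_zm)\Delta_zm$ yields $C_{S+z}v$. Together with (5), this proves the first two claims. For $v_j=M_j\tilde x$,
$$v_1^\top(\Delta_zC)v_2=\mathrm{Cov}_S(L,s_{v_1}s_{v_2})-(v_1\cdot\Delta_zm)(v_2\cdot\Delta_zm).$$
The first term is $O_\prec(1/n)$ by Lemma A.2(b), because $\langle s_{v_j}\rangle_S=0$. The second is $O_\prec(1/n)$ by (5).

Finally, $c\prec n^{-1/2}$, and Lemma A.2(b) gives
$$A_{kl}:=\langle L^{(k)}\tilde L^{(l)}\rangle_S=a_k\tilde a_l+a_{k+1}\tilde a_{l+1}c+O_\prec(1/n).$$
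By Jensen's inequality, $1/A_{00}\prec1$. After $\tilde z$ is added, $f$ becomes $f+\log A_{00}$ and $a_k$ becomes $A_{k0}/A_{00}$. The covariance in part 4 is $A_{11}/A_{00}-A_{10}A_{01}/A_{00}^2$. Expanding to first order in $c$ proves parts 3 and 4. ∎

We also need an exact inequality. Let $\Lambda=\mathrm{diag}(\ell_i^{(2)})$, and let $N=\langle\Lambda\rangle_S-\mathrm{Cov}_S((\ell_i^{(1)})_i)$, so that $N_{ii}=\tau_i$. The Brascamp–Lieb inequality, $\mathrm{Var}_S(h)\le\langle\nabla h^\top(I+X^\top\Lambda X)^{-1}\nabla h\rangle_S$, and the Woodbury identity give
$$N\succeq\big\langle\Lambda^{1/2}(I+\Lambda^{1/2}XX^\top\Lambda^{1/2})^{-1}\Lambda^{1/2}\big\rangle_S\succeq\frac{\langle\Lambda\rangle_S}{1+K_2|X|^2}\succeq\frac{\mathrm{diag}(\tau_i)}{1+K_2|X|^2}.\tag{9}$$
In particular, $\tau_i\ge0$. Thus $H:=I+\mathbb E\mathbf B[\tau]$ and $G=H^{-1}$ are $O_\prec(1)$.

### A.4 Averaging over the Data

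Let $(S,S')$ be a $\rho$-pair, or two samples with a prescribed overlap. Call $u(z)$ *local* if it is a polynomial in $f,g,\tau,f',g',\tau'$ whose coefficients are nonrandom $O_\prec(1)$ functions of $z$.

Add $\tilde z$ to one or both samples. Lemma A.3(3), (5) and (6) show that, for local $u$ and any $w\prec1$ not depending on $\tilde z$,
$$\Delta_{\tilde z}u\prec n^{-1/2},\qquad \mathbb E_z[w\,\Delta_{\tilde z}u]\prec n^{-1}.\tag{10}$$

**Lemma A.4.** Every local $u$ satisfies $\mathbb E_zu-\mathbb Eu\prec n^{-1/2}$, so (4) holds. Let $M$ be a product of a fixed number of factors, each being $C$, $C'$, some $\mathbf B[u]$ with $u$ local, or a nonrandom $O_\prec(1)$ matrix. For fresh $x$,
$$x^\top(M-\mathbb EM)x\prec n^{-1/2}.$$
Here $\mathbb EM$ may be computed at a sample size differing by $O(1)$.

*Proof.* The first claim follows from (10) and (BD). For the second, add one datum and expand the change of $x^\top Mx$ in the increments of the factors. By Lemma A.3(2) and (10), each increment $E$ is symmetric and satisfies
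$$E\prec1,\qquad EM_1x\prec n^{-1/2},\qquad (M_1x)^\top EM_2x\prec n^{-1}.$$
The third bound handles terms with one increment. For terms with several, apply the second bound to the leftmost and rightmost increments. The total change is $O_\prec(1/n)$, and (BD), conditionally on $x$, finishes the proof. ∎

For nonrandom matrices, write $Y\approx Z$ if $Y-Z\prec\sqrt n$ in nuclear norm. Equivalently, $\mathrm{tr}(A(Y-Z))\prec\sqrt n$ uniformly over nonrandom $|A|\le1$. The relation survives multiplication by $O_\prec(1)$ matrices, and it implies $x^\top(Y-Z)x\prec n^{-1/2}$. By (10), changing the sample size by $O(1)$ changes $\mathbb E\mathbf B[u]$ only up to $\approx$.

For a $\rho$-pair of size $n$, put $\Sigma_\rho=\mathrm{Cov}(m,m')$ and $B_\rho=\mathbb E\mathbf B[gg']$. Also put $q(x)=x^\top GBG'x$.

**Lemma A.5.**

1. $\mathbb EC\approx G$.
2. $\partial_\rho\Sigma_\rho\prec1$ and $\Sigma_\rho\approx\rho\,GB_\rho G'$.
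3. If $S'=S$ has size $n-O(1)$ and $u=gg'-\tau\tau'q$, then $x^\top C\,\mathbf B[u]\,C'x=q(x)+O_\prec(n^{-1/2})$.

*Proof.* Integration by parts under the posterior gives
$$m=\sum_ix_ig_i,\qquad C=I-\sum_ix_i\,\mathrm{Cov}_S(\ell_i^{(1)},\theta)^\top.\tag{11}$$
When taking the expectation of these sums, we regard $z_i$ as fresh for $S\setminus i$. Below, $A$ and $A_0$ are nonrandom and $O_\prec(1)$.

*Part 1.* By (11) and Lemma A.3(1),
$$\mathrm{tr}(A\,\mathbb EC)=\mathrm{tr}A-n\mathbb E[\tau\,x^\top CAx]+O_\prec(\sqrt n).$$
Lemma A.4 replaces $C$ by $\mathbb EC$ on the right. This gives $H\,\mathbb EC\approx I$.

*Part 2.* Lemma 4.1 gives $\partial_\rho\Sigma_\rho=n\mathbb E\,\mathrm{Cov}_z(\Delta_zm,\Delta_zm')$. By Lemma A.3(1), (6) and Cauchy–Schwarz, this is $O_\prec(1)$ and $\approx\mathbb E[C\mathbf B[gg']C']$. Lemma A.4 then yields
$$x^\top C\,\mathbf B[gg']\,C'Ax=x^\top(\partial_\rho\Sigma_\rho)Ax+O_\prec(n^{-1/2}).\tag{12}$$

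By (11), $\Sigma_\rho=n\,\mathrm{Cov}(x_1g_1,m')$. Split $m'$ into its value without the first datum of $S'$ and the increment due to that datum.

That datum is shared with probability $\rho$, and $\mathbb E_z\Delta_zm'\prec n^{-1/2}$. So the increment contributes to $\mathrm{tr}(A\Sigma_\rho)$ the amount
$$\rho n\,\mathbb E[gg'\,x^\top C'Ax]+O_\prec(\sqrt n)=\rho\,\mathrm{tr}(AB_\rho G')+O_\prec(\sqrt n).$$

The other part contributes $n\mathbb E_z\mathrm{Cov}(g,Ax\cdot m'\mid z)$, for a pair of size $n-1$. Apply Lemma 4.1 with $z$ fixed. The two differences are
$$\Delta_{\tilde z}g=-\tau\tilde g\,x^\top C\tilde x+O_\prec(n^{-1}),\qquad Ax\cdot\Delta_{\tilde z}m'=\tilde g'\,\tilde x^\top C'Ax+O_\prec(n^{-1}).$$
Both are $O_\prec(n^{-1/2})$, and both have $\tilde z$-mean $O_\prec(1/n)$. By (12),
$$\mathrm{Cov}(g,Ax\cdot m'\mid z)=-\mathbb E[\tau\mid z]\int_0^\rho x^\top(\partial_t\Sigma_t)Ax\,dt+O_\prec(n^{-1/2}).$$
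This contribution is therefore $-\mathrm{tr}(A(H-I)\Sigma_\rho)+O_\prec(\sqrt n)$. Adding the two gives $H\Sigma_\rho\approx\rho B_\rho G'$.

*Part 3.* Define three maps on nonrandom matrices:
$$\mathcal KA=\mathbb E[CAC'],\qquad \mathcal GA=GAG',\qquad \mathcal TA=n\mathbb E[\tau\tau'(x^\top Ax)xx^\top].$$
Each preserves the bound $O_\prec(1)$ and is self-adjoint for the pairing $\mathrm{tr}(A_0^\top A)$.

Substitute (11) for $C$ in $\mathrm{tr}(A_0\mathcal KA)$. Use Lemma A.3(1) for the covariance and Lemma A.3(2) for $C'_{S+z}A_0x$. Up to $O_\prec(\sqrt n)$, the result is
$$\mathrm{tr}(A_0AG')-n\mathbb E[\tau\,x^\top CAC'A_0x]+n\mathbb E[\tau\tau'(x^\top CAC'x)(x^\top C'A_0x)].$$
Lemma A.4 now gives $H\,\mathcal KA\approx(A+\mathcal{TK}A)G'$, that is,
$$\mathcal KA-\mathcal{GTK}A\approx\mathcal GA.$$
Pair this with $B$ and take adjoints. Since $A$ is arbitrary, $\mathcal K(B-\mathcal{TG}B)\approx\mathcal GB$.

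We have $B-\mathcal{TG}B=\mathbb E\mathbf B[u]+O_\prec(n^{-1/2})$. Applying Lemma A.4 to $x^\top C'ACx$ shows that $\mathbb E[C\mathbf B[u]C']\approx\mathcal K\,\mathbb E\mathbf B[u]$. Hence $\mathbb E[C\mathbf B[u]C']\approx GBG'$, and one more use of Lemma A.4 proves the claim. ∎

### A.5 Proof of Theorem 4.1

Let $\Phi(\rho)=\mathrm{Cov}(F_S(\gamma),F_{S'}(\gamma'))$ for a $\rho$-pair. Since $\Phi(0)=0$,
$$\Psi=\partial_\rho\Phi(1)-\int_0^1\rho\,\partial_\rho^2\Phi\,d\rho.$$
By Lemma 4.1 and (4), the first term is $n\mathrm{Cov}(f_1,f_1')+O_\prec(1)$.

By Lemma A.3(3), $\Delta_z\Delta_{\tilde z}F=g\tilde g\,x^\top C\tilde x+O_\prec(1/n)$. Its mean over either datum is $O_\prec(1/n)$. Lemma 4.1 and (12) therefore give
$$\partial^2_\rho\Phi=n\mathbb E\big[gg'\,x^\top C\mathbf B[gg']C'x\big]+O_\prec(\sqrt n)=\mathrm{tr}(B_\rho\,\partial_\rho\Sigma_\rho^\top)+O_\prec(\sqrt n).$$
By Lemma A.5(2), $\rho B_\rho\approx H\Sigma_\rho H'$. Since $H$ and $H'$ are symmetric, the integrand is an exact derivative up to the error:
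$$\rho\,\partial_\rho^2\Phi=\tfrac12\,\partial_\rho\,\mathrm{tr}(H\Sigma_\rho H'\Sigma_\rho^\top)+O_\prec(\sqrt n).$$
Integrate, using $\Sigma_0=0$ and $\Sigma_1\approx GBG'$. ∎

### A.6 Proof of Theorem 4.2 for Dense Designs

*Step 1: leave-one-out sums.* Suppose $w(z;S)\prec a$ and $\Delta_{\tilde z}w\prec an^{-1/2}$. We claim that
$$\Big\|\sum_jw(z_j;S\setminus j)-n\mathbb E_zw(z;S)\Big\|_{L^2}\le a\,n^{1/2+\eta}\tag{13}$$
for large $n$, and likewise for every derivative.

Let $w_j$ be the $j$-th summand centered over $z_j$. Let $w_j^{k}$ be the same quantity with datum $k$ also deleted. Conditional centering gives, for $j\ne k$,
$$\mathbb E[w_jw_k]=\mathbb E[(w_j-w_j^k)(w_k-w_k^j)]\prec a^2/n.$$
Hence $\mathbb E(\sum_jw_j)^2\prec na^2$. Replacing all the centerings by $\mathbb E_zw(z;S)$ costs $O_\prec(a\sqrt n)$. This proves (13), and the argument applies unchanged to derivatives of $w$.

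By Sobolev embedding, the $O_P$ bounds below hold uniformly on $\Gamma^2$ and for each derivative. Put $\mathbf q=(q(x_i))_i$. From (13), (10) and Lemma A.4,
$$\begin{aligned}\sum_i(f_i-\bar f)(f_i'-\bar f')&=n\mathrm{Cov}(f_1,f_1')+O_P(n^{1/2+\eta}),\\ b\cdot\mathbf q&=\mathrm{tr}(BGBG')+O_P(n^{1/2+\eta}).\end{aligned}\tag{14}$$

*Step 2: the linear system.* Fix $i$ and let $u=gg'-\tau\tau'q$. Apply (13) to the sample $S\setminus i$, with
$$w=u\,(x_i^\top Cx)(x_i^\top C'x),\qquad a=1/n.$$
Its hypotheses follow from Lemma A.3(2), (5) and (10). Restoring datum $i$ in the factors $u$ changes the sum by $O_\prec(n^{-1/2})$. Lemma A.5(3) then gives $[W(b-T\mathbf q)]_i=q(x_i)$, with $L^2$ error at most $n^{-1/2+\eta}$. Hence
$$|(I+WT)\mathbf q-Wb|=O_P(n^\eta).\tag{15}$$

*Step 3: stability.* The entries of $W$ are $O_\prec(1/n)$, so $W\prec1$. Let $\odot$ be the entrywise product. Lemma A.3(4) gives $N_{ij}=-\tau_i\tau_jc_{ij}+O_\prec(1/n)$ for $i\ne j$, and therefore
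$$N\odot N'=T+TWT+O_\prec(n^{-1/2})$$
in operator norm. By (9) and the Schur product theorem, $N\odot N'\succeq\kappa T$ for a constant $\kappa>0$, with probability tending to one.

On the coordinates where $T_{ii}\ge n^{-1/4}$, conjugate by $T^{-1/2}$. This shows that the corresponding block of $I+T^{1/2}WT^{1/2}$ is at least $\kappa-o_P(1)$. The remaining rows and columns of $T^{1/2}WT^{1/2}$ have operator norm $O_P(n^{-1/8+\eta})$. Thus $I+T^{1/2}WT^{1/2}\succeq\kappa I/2$ on all of $\Gamma^2$, with probability tending to one. Consequently
$$(I+WT)^{-1}=I-WT^{1/2}(I+T^{1/2}WT^{1/2})^{-1}T^{1/2}=O_P(n^\eta).$$
Derivatives of this inverse are sums of products of the inverse and derivatives of $WT$, so they obey the same bound.

Since $b\prec\sqrt n$, (15) gives $b^\top(I+WT)^{-1}Wb=b\cdot\mathbf q+O_P(n^{1/2+\eta})$. Combine this with (14) and Theorem 4.1. ∎

## B Proofs in Sections 5 and 6

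*Proof of Lemma 5.1.* Let $Y=v\cdot\nabla F$, and let $d_i$ be its Doob martingale differences. Since $f\prec1$, we have $d_i\prec1$. Let $S,S'$ have size $n-1$, share $z_1,\dots,z_{i-1}$, and be otherwise independent. At $\gamma'=\gamma$,
$$\mathbb E[d_i^2\mid z_{<i}]=\mathbb E\big[\mathrm{Cov}_z(v\cdot\nabla f,\,v\cdot\nabla f')\mid z_{<i}\big].$$
By (4), this is within $O_\prec(n^{-1/2})$ of its mean. So the conditional variances sum to $\mathrm{Var}\,Y+O_\prec(\sqrt n)$. Also $\sum_i\mathbb Ed_i^4=o((\mathrm{Var}\,Y)^2)$. These are the hypotheses of the martingale central limit theorem in Lyapunov form. ∎

*Proof of Theorem 5.2.* From $f\prec1$, telescoping gives $F\prec n$, and (BD) gives $F-\mathbb EF\prec\sqrt n$. Put
$$\mathcal I=-\nabla^2\mathbb EF(\gamma_0)/n,\qquad Z=\nabla F(\gamma_0)/\sqrt n,\qquad \delta=\sqrt n(\gamma-\gamma_0).$$
Then $\mathcal I\succeq 2I/K$, $\mathcal I\prec1$, $\mathbb EZ=0$ and $Z\prec1$.

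Fix a small $\epsilon>0$. Outside an event of probability smaller than every power of $1/n$, the log posterior density of $\delta$, relative to its value at $0$, equals
$$Z\cdot\delta-\tfrac12\delta^\top\mathcal I\delta+O\big(n^{-1/2+\epsilon}(1+|\delta|^3)\big).$$
It is also at most $n^\epsilon|\delta|-|\delta|^2/K$, by Assumption 5.1. So the region $|\delta|>n^{2\epsilon}$ has superpolynomially small mass, as it does under $N(\mathcal I^{-1}Z,\mathcal I^{-1})$. Inside that radius, the two densities have ratio $1+O(n^{-1/2+7\epsilon})$. Since $\epsilon$ is arbitrary and $\Gamma$ is bounded,
$$\sqrt n(\hat\gamma-\gamma_0)-\mathcal I^{-1}Z\prec_0n^{-1/2},\qquad n\Omega-\mathcal I^{-1}\prec_0n^{-1/2}.$$
Thus $\mathrm{Cov}(\sqrt n\hat\gamma)=\mathcal I^{-1}\mathrm{Cov}(Z)\mathcal I^{-1}+O(n^{-1/2+\eta})$, where $\mathrm{Cov}(Z)=n^{-1}\nabla_\gamma\nabla_{\gamma'}^\top\Psi(\gamma_0,\gamma_0)$.

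Since $\Psi\prec n$, replacing $\gamma_0$ by $\hat\gamma$ in the last expression costs $O_P(n^{-1/2+\eta})$. Theorem 4.2 gives the first claim. Lemma 5.1 with $v=\mathcal I^{-1}a$ gives the second. ∎

*Proof of Theorem 6.1.* Take $\sigma\le1$. The constants in $O(\cdot)$ do not depend on $\sigma$ or $n$, and $o(1)$ refers to $n\to\infty$. By rotation invariance, $G=g_0I$ with $1/2\le g_0\le1$. Lemma A.5(2) gives
$$\mathrm{Var}(a\cdot m)=\mathrm{tr}\,\Sigma_1/n=\sigma^2g_0^2\,\mathbb Eg^2+o(1).$$

Rotation invariance also gives $\mathbb EV_{\rm IJ}\le\mathbb E|\mathrm{Cov}_{S+z}(\ell,\theta)|^2$, with $S$ of size $n-1$. Apply Lemma A.2(a) to $\phi=L(\ell-\langle\ell\rangle_{S+z})$:
$$\mathrm{Cov}_{S+z}(\ell,\theta)=-(g+\zeta)Cx+O_\prec(n^{-1/2}),\qquad \zeta=\mathrm{Cov}_{S+z}(\ell,\ell^{(1)}).$$
The proof of Lemma A.5(3), with $A=I$, gives $\mathbb EC^2\approx G(I+\mathcal T\,\mathbb EC^2)G$. Since $C\preceq I$, we have $|\mathcal T\,\mathbb EC^2|=O(\sigma^4)$. By Lemma A.4,
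$$\mathbb EV_{\rm IJ}\le\sigma^2g_0^2(1+O(\sigma^4))\,\mathbb E(g+\zeta)^2+o(1).$$

Under $S+z$, the variable $r=x\cdot\theta$ is $O(\sigma)$ in each joint $L^q$ norm. Indeed, under $S$ we have $|\theta|=O(\sqrt n)$ independently of $x$, and $L$ has bounded moments. The Hessian of the negative log posterior lies between $I$ and $(1+|X|^2/4)I$, with $|X|=O(\sigma)$. The Brascamp–Lieb and Cramér–Rao inequalities therefore give $\mathrm{Var}_{S+z}(r)=\sigma^2+O(\sigma^4)+o(1)$.

Expanding the loss at $r=0$ now gives, in every $L^q$,
$$g=y/2+O(\sigma),\qquad \zeta=-y\sigma^2/8+O(\sigma^3)+o(1).$$
Hence $\mathbb Eg^2=1/4+O(\sigma)$ and $\mathbb E(g+\zeta)^2=\mathbb Eg^2-\sigma^2/8+O(\sigma^3)+o(1)$. This proves the stated bound.

Since $V_{\rm IJ}\ge0$, Fatou's lemma rules out $V_{\rm IJ}/\mathrm{Var}(a\cdot m)\to1$ in probability. For small fixed $\sigma$, the variance is bounded away from zero, so Theorem 5.1 gives the last claim. ∎
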